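# Totally balanced packing and covering in nearly linear time from matrix–vector products

Claude

*Autonomous unpublished manuscript*

**Abstract** Tamir (Top 16:114–125, 2008) showed that, for the matrix of edges versus directed paths of a rooted tree, Kolen's greedy algorithm can be run in time nearly linear in the number of rows and columns. We prove that, with randomization, the same holds for every totally balanced matrix that can be multiplied by a vector, on either side, in nearly linear time. Let $A$ be an $n\times m$ totally balanced matrix with rows and columns in arbitrary order, and let $N=n+m$. Our algorithm chooses $O(\log^5N)$ vectors of $O(\log N)$-bit integers in advance, and sees only their products with $A$ or $A^T$. With high probability, in $N\log^{O(1)}N$ further time, it recovers $A$ in compressed form, permutes it into greedy form, and solves the associated packing and weighted covering problems exactly. One consequence is a randomized nearly linear algorithm for weighted distance-$d$ domination in strongly chordal graphs.

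**Keywords** Totally balanced matrices · Greedy matrices · Packing and covering · Matrix–vector products · Strongly chordal graphs

**Mathematics Subject Classification** 90C27 · 90C10 · 68W20

## 1 Introduction

Let $A=(a_{rc})$ be an $n\times m$ $\{0,1\}$ matrix, and put $N=n+m$. Each row $r$ has a capacity $u_r\ge0$. Each column $c$ has a bound $b_c\ge0$, which may be infinite if the column is nonzero. The packing problem is

$$\max\Big\{\sum_c f_c:\ Af\le u,\ 0\le f\le b\Big\}.\tag{1}$$

The corresponding covering problem, with the convention $\infty\cdot0=0$, is

$$\min\big\{u^Tx+b^Tz:\ A^Tx+z\ge \mathbf 1,\ x\in\{0,1\}^n,\ z\in\{0,1\}^m\big\}.\tag{2}$$

If $A$ is totally balanced, the two optima coincide. They are found by permuting $A$ into greedy form and running the algorithm of Kolen (1982); see Hoffman et al. (1985) and Kolen and Tamir (1990). (The definitions are recalled in Sect. 2.) That algorithm reads every 1 of the matrix, and so do the permutation algorithms of Lubiw (1987), Paige and Tarjan (1987) and Spinrad (1993). In many applications, however, $A$ has $\Theta(N^2)$ ones and a description of size $O(N)$.

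Tamir (2008) removed this quadratic cost for the multiflow and multicut problems of Costa et al. (2003), where the rows are the edges of a rooted tree and the columns are directed paths. His algorithm uses the tree twice: to find the greedy form, and to maintain the residual capacities. Other models have been given their own algorithms, a recent example being domination in intersection graphs of directed paths (Biedl and Rote 2026). This raises the question of what a totally balanced model must provide for such a speedup to be possible.

We show that it is enough to be able to evaluate the constraints. Suppose that $A$ is totally balanced and that $Ay$ and $A^Ty$ can be computed in time $t$ for vectors $y$ of $O(\log N)$-bit integers. Then (1) and (2) can be solved exactly, with high probability, in time

$$O(t\log^5N)+N\log^{O(1)}N .$$

No ordering, tree or other representation of $A$ is needed, and the vectors $y$ do not depend on $A$, $u$ or $b$. Thus, up to logarithmic factors, solving these programs costs no more than checking the feasibility of a pair of solutions. For rooted trees the bound is weaker than Tamir's by logarithmic factors. Its purpose is to cover the whole class.

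The closest earlier results concern the information content of these matrices. Spinrad (1995) proved that there are $2^{\Theta(n\log^2n)}$ greedy $n\times n$ matrices. Dahlhaus (1997) studied compact representations that presuppose the ordering. Chakraborty and Jo (2026) assign $O(\log^2N)$-bit labels to the rows and columns of a greedy matrix so that two labels determine an entry. Their construction takes $O(nm)$ time on the explicit, ordered matrix. Montealegre et al. (2017) showed that short linear fingerprints of the neighborhoods determine a graph from any small hereditary class, including the bipartite graphs of totally balanced matrices. Their decoder searches through the class. Hence short descriptions and short sketches were known to exist. What is new here is that a sketch can be decoded, ordered and used for optimization in nearly linear time. For general packing and covering programs, Diakonikolas and Kornowski (2026) obtain $\varepsilon$-approximate solutions from about $1/\varepsilon$ products.

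Section 2 shows how to permute a matrix into greedy form when it is given as a product of two sparse matrices. Section 3 obtains such a factorization from matrix–vector products. Section 4 solves (1) and (2), and Sect. 5 discusses applications.

We use a random access machine with $O(\log N)$-bit words. The numbers $u_r,b_c$ are only added, subtracted and compared, at unit cost. The symbol $\tilde O$ hides a fixed power of $\log N$, which we do not try to optimize. *With high probability* means with probability at least $1-N^{-\lambda}$, for any prescribed constant $\lambda$. When a result is applied to a submatrix, $N$ keeps its original value.

## 2 Totally balanced matrices in factored form

Let $G$ be the bipartite graph that joins row $r$ to column $c$ when $a_{rc}=1$. We write $A(v)$ for the set of neighbors of a row or column $v$, $a_r$ for row $r$ as a vector, and $A[X,Y]$ for a submatrix. The matrix is *totally balanced* if $G$ has no induced cycle of length six or more. It is in *greedy form*, or *greedy*, if

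$$r<r',\quad c<c',\quad a_{rc}=a_{rc'}=a_{r'c}=1\quad\Longrightarrow\quad a_{r'c'}=1.\tag{3}$$

Both properties pass to submatrices and to the transpose. By (3), every row after $r$ meets $A(r)$ in a final segment of $A(r)$, possibly empty.

A *factorization of width $w$* is an identity $A=UV$ in which each row of $U$ and each column of $V$ has at most $w$ nonzero entries, all of them $O(\log N)$-bit integers. It is *short* if $w=\tilde O(1)$. It gives products with $A$ and $A^T$ in $O(wN)$ time. Transposing or taking a submatrix does not increase the width, and widths add when matrices are added.

We keep the rows in one list and the columns in another, with a constant number of integer weight functions $\omega$ on them. A *query* asks for $\sum_{c\in I}a_{rc}\omega(c)$, where $r$ is a row and $I$ is an interval of the column list, or for the analogous sum along a column.

**Lemma 2.1** *Given a short factorization, after $\tilde O(N)$ preprocessing we can answer a query, change a weight, or move an element within its list in $\tilde O(1)$ time.*

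*Proof* Store each list in a balanced tree that reports positions. For each inner index $\beta$, store the columns with $V_{\beta c}\ne0$ in a balanced tree, in list order, with subtree sums of $V_{\beta c}\omega(c)$. A query on row $r$ combines range sums from the at most $w$ trees with $U_{r\beta}\neq0$. A change to a column affects at most $w$ trees. The other side is symmetric. □

By binary search over queries we can locate the $j$th one or the $j$th zero of any row or column in $\tilde O(1)$ time.

### 2.1 Permuting a factored matrix into greedy form

Like Lubiw (1987) and Paige and Tarjan (1987), we refine ordered partitions. A lexical ordering would require us to find maximal rows of submatrices, which queries do not readily provide. We show that total balancedness makes this unnecessary.

The rows are partitioned into linearly ordered *classes*, and the columns into linearly ordered *blocks*. Write $v\succ v'$ if $v$ lies in a higher part than $v'$. A *valley* is an induced path $v_0,\dots,v_k$ of $G$ with $k\ge3$, $v_0\succ v_2$ and $v_k\succ v_{k-2}$.

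A class $Q$ and a block $B$ form an *exposed pair* if every column higher than $B$ is constant on $Q$, and every row higher than $Q$ is constant on $B$. To *split $Q$ by a column $c$* is to replace it by $Q\setminus A(c)$ and, immediately above it, $Q\cap A(c)$. A block is split by a row in the same way.

**Lemma 2.2** *Let $A$ be totally balanced. Suppose that there is no valley and that $(Q,B)$ is exposed. Then splitting $Q$ by any column of $B$, or $B$ by any row of $Q$, creates no valley.*

*Proof* By symmetry, consider a split of $Q$ by $c\in B$. Suppose that it creates a valley $v_0,\dots,v_k$. After reversing the path if necessary, we have $v_0,v_2\in Q$, with $c$ adjacent to $v_0$ but not to $v_2$. Hence $c$ is not on the path. If $c$ had a neighbor $v_j$ with $j\ge4$, the least such $j$ would give an induced cycle of length at least six. So, with $v_{-1}=c$, the path $v_{-1},v_0,\dots,v_k$ is induced.

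Since $v_k$ is not adjacent to $c$, the relation $v_k\succ v_{k-2}$ held before the split. From now on we use the order before the split. No subpath ending at $v_k$ is a valley, so $v_i\preceq v_{i+2}$ for $-1\le i\le k-2$. Thus the rows of the path are in or above $Q$, its columns are in or above $B$, and $v_k\notin Q\cup B$.

Take the least $j\ge3$ with $v_j\notin Q\cup B$. Then $v_{j-1}\in Q\cup B$, and by monotonicity $v_{j-3}$ lies in the same part as $v_{j-1}$. But $v_j$ is adjacent to $v_{j-1}$ and not to $v_{j-3}$. This contradicts the assumption that $(Q,B)$ is exposed. □

We start with one class and one block, and call the following procedure on that class.

**The Ordering Algorithm** (called on a class $Q$):

*Step 1.* Find the highest block that contains a column not constant on $Q$, and such a column $c$ in it. If there is none, go to Step 3.

*Step 2.* Split $Q$ by $c$. If the smaller part is the higher one, call the procedure on it. Otherwise put the smaller part aside. Replace $Q$ by the larger part and return to Step 1.

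*Step 3.* The rows of $Q$ are now identical. Take one of them, and split by it every block on which it is not constant. Then call the procedure on the parts put aside, from highest to lowest.

All ties are broken by fixed rules.

**Theorem 2.1** *Given a short factorization of a totally balanced matrix, permutations that put it into greedy form can be found with high probability in $\tilde O(N)$ time. Outside the failure event, the output depends only on the matrix and the initial numbering of its rows and columns.*

*Proof* By induction, whenever Step 1 is reached, every row higher than $Q$ has passed through Step 3 and is constant on every block. Hence all splits are made at exposed pairs, and no valley arises. At the end each class consists of identical rows and each block of identical columns. List the parts from lowest to highest. A violation of (3) would involve two different classes and two different blocks, so $r',c,r,c'$ would be a valley. The matrix is therefore in greedy form. We turn to the implementation.

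*Splits.* The parts are intervals of the lists of Lemma 2.1. In a split we locate and move only the elements of the smaller part, and the larger part keeps the name of the old one. There are fewer than $N$ splits, and each element is moved $O(\log N)$ times. A recursive call receives at most half of the rows of its parent. So each row takes part in $O(\log N)$ calls, and $O(\log N)$ calls are open at any moment.

*Equality tests.* Give each column an independent uniform weight $\gamma(c)$ from a sufficiently large polynomial range. Binary search on weighted sums finds the last column of an interval in which two given rows differ, if there is one.

For Step 3, choose a representative $c_B$ in each block $B$. Put $\omega(c)=\gamma(c)$ for the other columns of $B$, and choose $\omega(c_B)$ so that $\omega$ sums to zero on $B$. A split changes $O(1)$ of these weights. We have

$$\sum_{c\in B}a_{rc}\omega(c)=\sum_{c\in B\setminus\{c_B\}}\gamma(c)(a_{rc}-a_{rc_B}).$$

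Hence binary search over runs of consecutive blocks finds a block on which $r$ is not constant, or shows that there is none.

Each test asks whether a linear form in $\gamma$ is identically zero. Until the first error, the sequence of forms is determined by the matrix. A union bound shows that with high probability no test errs.

*Step 1.* Each open call maintains two priority queues.

The first holds columns, in list order. A column is inserted whenever it is moved during the call, including moves made by recursive calls. In Step 1 we discard the highest column as long as it is constant on $Q$.

The second holds pairs of nonidentical rows that are consecutive in $Q$. Pairs are formed when the call begins and when a part leaves $Q$, and a pair is deleted when one of its rows leaves. The key of a pair is the name of the highest block in which its rows differ when the pair is formed. The relative order of names never changes. In Step 1 we discard the pair with the highest key as long as its rows agree on the block that now bears this name.

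Each queue, unless it becomes empty, supplies a column that is not constant on $Q$. We take the higher of these columns.

To justify this, let $B$ be the block required in Step 1, and let $c\in B$ be nonconstant on $Q$. If $c$ has been moved during the call, it is still in the first queue, because $Q$ only shrinks. Otherwise its block has had the same name throughout the call. Take two consecutive rows of $Q$ that differ at $c$. Their key is that name, since a higher key would give a column above $B$ in which they differ. They have not been discarded, since they differ at $c$. In both cases a column of $B$ is supplied.

A split of $Q$ creates and destroys a number of pairs at most proportional to its smaller part. So there are $O(N\log^2N)$ insertions into all the queues together. Step 1 is executed at most $2n$ times, and the time bound follows. □

### 2.2 Reducing the width of a factorization

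Section 3 builds factorizations from one another, so we need a way to keep their width from growing. The existence of short factorizations of greedy matrices follows from the labels of Chakraborty and Jo (2026). Here we have to construct one without reading the matrix. We use random priorities, as in the least-element lists of Cohen (1997).

Let $A$ be greedy, and let $G[r,c]$ be the subgraph induced by the rows $\le r$ and the columns $\le c$.

**Lemma 2.3** *We have $a_{rc}=1$ if and only if $r$ and $c$ are connected in $G[r,c]$.*

*Proof* One direction is trivial. Suppose that a shortest path $r=v_0,\dots,v_k=c$ in $G[r,c]$ has $k\ge3$. Then $v_0>v_2$ and $v_{k-2}<v_k$. Take the largest $i$ with $v_i>v_{i+2}$. Then $i\le k-3$ and $v_{i+1}<v_{i+3}$, so $v_i,\dots,v_{i+3}$ violate (3). □

Give the vertices of $G$ a uniformly random order of priority. Let $\kappa_r(c)$ be the vertex of least priority in the component of $r$ in $G[r,c]$. Define $\kappa_c(r)$ in the same way from the component of $c$. By Lemma 2.3,

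$$a_{rc}=1\iff\kappa_r(c)=\kappa_c(r).\tag{4}$$

When $a_{rc}=1$ we call the common value $\kappa(r,c)$. For a fixed vertex $v$, the components that define $\kappa_v$ form an increasing chain. So $\kappa_v$ takes each of its values on an interval, and the number $e(v)$ of values is bounded by the number of left-to-right minima of a random permutation. Thus $e(v)=O(\log N)$, in expectation and with high probability.

Call the first 1 in each column *fresh*. For $c\in A(s)$, let $\nu_s(c)$ be the first row after $s$ with a 1 in column $c$, or $\infty$ if there is none. By (3), $\nu_s$ is nonincreasing along $A(s)$. For rows $s<r$, the set

$$T(s,r)=\{c\in A(s):\nu_s(c)=r\}$$

is therefore an interval of $A(s)$. If it is nonempty we call it a *piece* of $r$, and denote its first column by $t(s,r)$. The fresh entries and the pieces of $r$ partition $A(r)$. The next lemma is a relative of the bound of Spinrad (1995) on nonredundant ones.

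**Lemma 2.4** *A greedy matrix with $n'$ rows and $m'$ columns, $n'+m'\le N$, has $O((n'+m')\log N)$ pieces. Given a short factorization, the fresh entries and the triples $(s,r,t(s,r))$ can be listed in $\tilde O(N)$ time.*

*Proof* Consider a piece $T(s,r)$ with first column $t$, and let $t^-$ be the column preceding $t$ in $A(s)$. At most $n'$ pieces have no $t^-$. At most $\sum_s e(s)$ have $\kappa(s,t^-)\ne\kappa(s,t)$. At most $\sum_c e(c)$ have $\kappa(s,t)\ne\kappa(r,t)$. Every other piece satisfies

$$\kappa(s,t^-)=\kappa(s,t)=\kappa(r,t).$$

We claim that two such pieces of the same row $r$ cannot have the same value $z$. Suppose that $T(s_1,r)$ and $T(s_2,r)$ do, with first columns $t_1<t_2$. We apply Lemma 2.3 in three cases.

- If $t_1\le t_2^-$, then $r$ and $t_2^-$ are connected through $z$ in $G[r,t_2^-]$. So they are adjacent, although $\nu_{s_2}(t_2^-)>r$.
- If $t_2^-<t_1$ and $s_1<s_2$, then $s_2$ and $t_1$ are connected through $z$ in $G[s_2,t_1]$. So they are adjacent, although $\nu_{s_1}(t_1)=r$.
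- If $s_2<s_1$, then $s_1$ and $t_2$ are connected through $z$ in $G[s_1,t_2]$. So they are adjacent, although $\nu_{s_2}(t_2)=r$.

This proves the claim, so there are at most $\sum_r e(r)$ remaining pieces. The number of pieces does not depend on the priorities, and taking expectations gives the bound.

Each value of the monotone function $\nu_s$ can be computed in $\tilde O(1)$ time, so each piece is found by binary search along $A(s)$. Each fresh entry takes one search. □

**Theorem 2.2** *From a short factorization of a greedy matrix, a factorization of width $O(\log^3N)$ with $\{0,1\}$ factors can be computed with high probability in $\tilde O(N)$ time.*

*Proof* Let $K_r(c)$ be the component of $r$ in $G[r,c]$. We claim that

$$K_r(c)=\{r\}\cup\{c'\le c:(r,c')\text{ is fresh}\}\cup\bigcup_{s:\,t(s,r)\le c}K_s(c).\tag{5}$$

The right side is clearly contained in the left. Conversely, let $K$ be a component of $G[r,c]-r$ that contains a neighbor of $r$. If $K$ has no row, it is a single column whose entry in row $r$ is fresh. Otherwise let $s$ and $c^*$ be its last row and last column, so that $K=K_s(c)$. By Lemma 2.3, both $s$ and $r$ are adjacent to $c^*$. Every row before $r$ that is adjacent to $c^*$ belongs to $K$, so $\nu_s(c^*)=r$. Hence $t(s,r)\le c$, which proves (5).

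By (5), $\kappa_r$ is the pointwise minimum, with respect to priority, of one step function for $r$ and one for each of its fresh entries and pieces. Each has $O(\log N)$ steps. By Lemma 2.4 we can compute all the $\kappa_r$, in increasing order of $r$, in $\tilde O(N)$ time. The functions $\kappa_c$ are obtained from the transpose, with the same priorities.

Let $I(v,z)$ be the interval on which $\kappa_v=z$, and cut it into $O(\log N)$ disjoint dyadic intervals, called its parts. The inner indices of the new factorization are triples $(z,\alpha,\beta)$, where $\alpha$ is a dyadic interval of columns and $\beta$ is a dyadic interval of rows. Put

- $U_{r,(z,\alpha,\beta)}=1$ if $\alpha$ is a part of $I(r,z)$ and $r\in\beta$;
- $V_{(z,\alpha,\beta),c}=1$ if $\beta$ is a part of $I(c,z)$ and $c\in\alpha$.

All other entries are zero and are not stored. The width is $O(\log^3N)$. The entry $(UV)_{rc}$ counts the vertices $z$ with $\kappa_r(c)=z=\kappa_c(r)$, so it equals $a_{rc}$ by (4). □

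Let $\circ$ denote the entrywise product. A *formula of length $k$ over a set $S$ of rows* is a formal sum of $k$ terms $\pm\,a_s\circ a_{s'}$ with $s,s'\in S$, where $s=s'$ is allowed. A formula can be evaluated on any set of columns.

**Lemma 2.5** *Suppose that we are given a short factorization of a totally balanced matrix, and $O(N)$ formulas of length $\tilde O(1)$ over its rows. Then a short factorization of the matrix whose rows are the values of these formulas can be found with high probability in $\tilde O(N)$ time.*

*Proof* Put the matrix into greedy form. For $s\le s'$, the vector $a_s\circ a_{s'}$ is row $s$ restricted to a final interval of the columns. Find this interval by binary search along $A(s)$, and cut it into dyadic intervals. Replace each row of $V$ by its restrictions to all dyadic intervals. This multiplies the number of nonzeros in a column by $O(\log N)$, and every formula is an integer combination of $\tilde O(1)$ of the new rows. □

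## 3 Recovering the matrix from its products

We first show that most rows are close to short formulas over a random sample of the rows. Such a formula can be found from a sample of the columns. It remains nearly correct on the other columns, and a few products correct its errors.

**Lemma 3.1** *Let $M$ be a greedy matrix with row set $X$ and column set $D$. For $S\subseteq X$ and $r\in X$ there are numbers $k(r,S)$, depending only on $M$, $r$ and $S\setminus\{r\}$, with the following properties.*

*(a) Some formula over $S$ of length at most $k(r,S)$ differs from row $r$ in at most $k(r,S)$ columns of $D$.*

*(b) $\sum_{r\in S}k(r,S)=O((|S|+|D|)\log N)$.*

*(c) Given a short factorization of $M$, a set $S$ and a number $\tau=\tilde O(1)$, all rows $r\in X$ with $k(r,S)\le\tau$, together with their formulas, can be found in $\tilde O(N)$ time.*

*Proof* (a) Put $S'=S\setminus\{r\}$, and take fresh entries and pieces in the submatrix with rows $S\cup\{r\}$. Fix a piece $T(s,r)$. Call a final segment of $M(s)$ *available* if it is empty or equals $M(s)\cap M(s')$ for some $s'\in S'$ with $s'\ge s$. Its incidence vector is zero or a single term of a formula.

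We have $T(s,r)=F\setminus F'$. Here $F=M(s)\cap M(r)$, and $F'$ is the largest of the segments $M(s)\cap M(s')$ with $s'\in S'$ and $s<s'<r$, or the empty set if there is no such $s'$. The segment $F'$ is available and is contained in $F$.

Let $F^-$ be the largest available segment contained in $F$, and $F^+$ the smallest one containing $F$. Replacing $F$ by the closer of the two expresses the piece by at most two terms, with

$$g(s,r)=\min\{|F\setminus F^-|,\ |F^+\setminus F|\}$$

errors. Add these expressions over the pieces of $r$, and count each fresh entry as an error. Then (a) holds with

$$k(r,S)=(\text{number of fresh entries of } r)+\sum_{s:\,T(s,r)\neq\emptyset}\big(2+g(s,r)\big).$$

(b) For all $r\in S$ the submatrix is the same, namely $M[S,D]$. It has at most $|D|$ fresh entries, and Lemma 2.4 bounds the number of its pieces. It remains to bound the sum of the $g(s,r)$.

Fix $r$, and put $Z_s=F^+\setminus F^-$ for each piece $T(s,r)$. Every available segment contains $Z_s$ or is disjoint from it. Hence every row of $S$ after $r$ is constant on $Z_s$. Since $F'\subseteq F^-$, each column of $Z_s$ has its last 1 before $r$ in row $s$. So the sets $Z_s$ are pairwise disjoint.

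Partition $D$ into groups $W$ of columns that agree on all rows of $S$ after $r$. Each $Z_s$ lies within one group, and therefore

$$\sum_s g(s,r)=\sum_s\min\{|Z_s\cap M(r)|,|Z_s\setminus M(r)|\}\le\sum_W\min\{|W\cap M(r)|,|W\setminus M(r)|\}.$$

As $r$ decreases, the groups are successively split by $M(r)$. A column is counted on the right only when its group shrinks by at least a half. The sum over $r$ is thus $O(|D|\log N)$.

(c) Use Lemma 2.1 with the incidence vector of $S'$ as a weight function on the rows. We list the fresh entries and pieces of $r$ by their first columns, and abandon $r$ if there are more than $\tau$ of them. The next one starts at the first column of $M(r)$ that is not yet covered. This column is found by binary search on counts, since every part already listed is a single column or an interval of some $M(s)$. A search in that column gives $s$, or shows that the entry is fresh.

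For a column of $M(s)$, consider its number of ones in the rows of $S'$ after $s$. This number is nondecreasing along $M(s)$, and it increases exactly where a proper nonempty available segment begins. So binary search locates $F^-$ and $F^+$. Counting only the rows between $s$ and $r$ locates $F'$.

Finally, suppose that a proper available segment begins at $c$, and let $c^-$ precede $c$ in $M(s)$. The segment is defined by any row of $S'$ after $s$ that contains $c$ but not $c^-$. On the rows after $s$, column $c$ dominates column $c^-$. So binary search on the difference of their counts finds such a row. The total cost is $\tilde O(1)$ for each $r$. □

We use the following standard fact, which is syndrome decoding of Reed–Solomon codes (Massey 1969, with the root finding of Rabin 1980). Let $q>m$ be prime, and let $v\in\mathbb F_q^m$ have at most $\sigma$ nonzero entries. These entries and their positions can be computed from the sums $\sum_c v_cc^{\,h}$, $1\le h\le2\sigma$, in expected time polynomial in $\sigma$ and $\log q$.

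**The samples and the products.** For sufficiently large constants $\lambda_1,\lambda_2,\lambda_3$, chosen in this order, put

$$L=\lceil \lambda_1\log N\rceil,\qquad p=\frac1{2L},\qquad \tau=\lceil \lambda_2\log^2N\rceil,\qquad \sigma=\lceil \lambda_3\log^4N\rceil .$$

A *$p$-sample* of a set contains each element independently with probability $p$. Let $R_0$ be the set of all rows. For $0\le i<L$, draw independent $p$-samples $R_i^1,\dots,R_i^L$ of $R_i$, and let $R_{i+1}$ be their union. Define $C_j$ and $C_j^\ell$ for the columns in the same way, independently. An element survives a step with probability at most $1/2$, so $R_L=C_L=\emptyset$ with high probability.

Choose a prime $q=O(N)$ with $q>N+2\tau+2$. For $0\le j<L$ and $1\le h\le 2\sigma$, let $y^{j,h}$ have the entry $c^{\,h}\bmod q$ at each $c\in C_j$ and zero elsewhere. Here $c$ is the original number of the column. We request all products $Ay^{j,h}$, and the analogous products of $A^T$ for the sets $R_i$. These $4L\sigma=O(\log^5N)$ products are our only access to $A$.

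Stage $(i,j)$ computes a factorization of $A[R_i,C_j]$ of width $O(\log^3N)$ from such factorizations of $A[R_{i+1},C_j]$ and $A[R_i,C_{j+1}]$. The stages with $0\le i,j<L$ are executed in decreasing order of $i+j$. The matrices with $i=L$ or $j=L$ are empty.

**The Recovery Algorithm** (stage $(i,j)$):

Set $X=R_i$, $Y=C_j$ and $H=0$. The matrix $H$, kept in factored form, will equal $A[R_i,C_j]$ outside $X\times Y$ and zero on $X\times Y$. For $\ell=1,\dots,L$, as long as $X$ and $Y$ are nonempty, perform the following round. We describe it for $|X|\ge|Y|$. Otherwise rows and columns exchange roles.

*Step 1.* Let $S=X\cap R_i^\ell$ and $D=Y\cap C_j^\ell$. Put $M=A[X,D]$ into greedy form by Theorem 2.1, starting from the original numbering. Find $X'=\{r\in X:k(r,S)\le\tau\}$ and the formulas of its rows.

*Step 2.* Let $P$ be the $X'\times Y$ matrix obtained by evaluating these formulas on $Y$. Factor $P$ by applying Lemma 2.5 to $A[S,Y]$.

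*Step 3.* Let $E=A[X',Y]-P$. Extending all matrices by zeros, compute

$$(Ey^{j,h})_r=(Ay^{j,h})_r-(Hy^{j,h})_r-(Py^{j,h})_r\qquad(r\in X',\ 1\le h\le2\sigma).$$

Decode each row of $E$ from these numbers. Add $P+E$ to $H$, and delete $X'$ from $X$.

After the last round, apply Theorems 2.1 and 2.2 to $H$.

Peeling off decodable rows and columns is familiar for sparse graphs and matrices (Becker et al. 2011; Musco and Ramesh 2026). Here it is applied to the errors of the formulas. The proof below uses sampling arguments in the style of Clarkson and Shor (1989) and Blumer et al. (1987).

**Theorem 3.1** *Let $A$ be totally balanced. From the $O(\log^5N)$ products above, a factorization of $A$ of width $O(\log^3N)$, and permutations that put $A$ into greedy form, can be computed with high probability in $\tilde O(N)$ time.*

*Proof* Consider the ideal run, in which Theorem 2.1 always gives its error-free output and $X'$ is defined from the true matrix $A$. Fix a stage and a round $\ell$. Condition on $R_i$, $C_j$ and the samples of the earlier rounds of this stage. This determines $X$ and $Y$, and we may assume that $|X|\ge|Y|$. The sets $S$ and $D$ are then independent $p$-samples of $X$ and $Y$.

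*The rounds exhaust the matrix.* Condition also on $D$. By the last assertion of Theorem 2.1, this fixes the ordered matrix $M$. The number $k(r,S)$ is independent of the event $r\in S$. Since $|D|\le|X|$, Lemma 3.1(b) gives

$$\mathbb E\sum_{r\in X}k(r,S)=\frac1p\,\mathbb E\sum_{r\in S}k(r,S)=O(|X|\,L\log N).$$

For large $\lambda_2$, Markov's inequality yields $\mathbb E|X\setminus X'|\le|X|/2$. So each round at least halves the expectation of $|X||Y|$. The probability that both sets are nonempty after $L$ rounds is at most $N^22^{-L}$.

*The errors are sparse.* Now leave $D$ random. Consider all vectors on $Y$ that are the difference between a row of $A$ and a formula of length at most $\tau$ over arbitrary rows of $A$. This family does not depend on $D$, and it has at most $N(2N^2+1)^\tau=2^{O(\log^3N)}$ members.

Suppose that a member has more than $\sigma$ nonzero entries. Since $p\sigma\ge2\tau$, the Chernoff bound shows that at most $\tau$ of them fall into $D$ with probability at most $e^{-p\sigma/8}$. For large $\lambda_3$, with high probability this happens for no member. Each row of $E$ belongs to the family and has at most $\tau$ nonzero entries in $D$, by Lemma 3.1(a). So it has at most $\sigma$ nonzero entries in $Y$. Its entries are at most $\tau+1<q/2$ in absolute value, and Step 3 recovers them exactly.

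There are at most $L^3$ rounds in all. With high probability both conclusions hold throughout and no subroutine fails. By induction, the actual run then coincides with the ideal one, and every stage ends with $H=A[R_i,C_j]$.

*Running time.* The matrices $A[X,D]$ and $A[S,Y]$ are submatrices of the two inputs of the stage, so we have factorizations of them of width $O(\log^3N)$. Each round therefore produces a factorization of $P$ whose width is bounded by one fixed power of $\log N$. The matrix $E$, written as its product with the identity, has width at most $\sigma$. Widths add over the rounds, so $H$ has a short factorization and each round takes $\tilde O(N)$ time. Theorem 2.2 restores the width $O(\log^3N)$ at the end of each stage. Stage $(0,0)$ gives the required output. □

## 4 Solving the packing and covering problems

Let $A$ be in greedy form. Kolen's algorithm starts with residual capacities $u'=u$ and scans the columns in increasing order. At column $c$ it sets

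$$f_c=\min\Big\{b_c,\ \min_{r\in A(c)}u'_r\Big\}$$

and subtracts $f_c$ from $u'_r$ for all $r\in A(c)$. If $f_c<b_c$, we also record the last row $\rho(c)\in A(c)$ whose residual capacity is now zero. Tamir (2008) carries out the minimization and the subtraction with dynamic trees. We use the pieces of $A^T$ instead.

**Lemma 4.1** *Given the fresh entries and pieces of $A^T$, all values $f_c$ and $\rho(c)$ can be computed in $O(N\log^2N)$ time.*

*Proof* For each scanned column $j$, let $\Lambda_j$ be the set of rows whose last 1 among the scanned columns is in column $j$. Just before column $c$ is scanned, $\Lambda_j=\{r\in A(j):\nu_j(r)\ge c\}$. Since $\nu_j$ is nonincreasing, a piece $T(j,c)$ is the final segment of $\Lambda_j$ that starts at $t(j,c)$. We form $\Lambda_c=A(c)$ by cutting off these segments and merging them with the rows whose first 1 is in column $c$.

We use a standard mergeable dictionary (see Karczmarz 2016). Each set is a binary trie of depth $O(\log N)$ on the row numbers, with the residual capacities at the leaves. Each node stores the minimum of its subtree and a pending decrement. Finding the minimum of a set and decreasing all its values take constant time. Its last zero is found in $O(\log N)$ time.

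Cutting a set or creating a singleton takes $O(\log N)$ time and creates $O(\log N)$ nodes. Two tries are merged by identifying their roots and recursing wherever both have a corresponding child. The cost is proportional to the number of nodes that disappear. By Lemma 2.4, only $O(N\log^2N)$ nodes are ever created. □

The covering solution is obtained by a backward pass, as in Hoffman et al. (1985). We include the short proof for the version that we use.

**The Covering Algorithm:**

*Step 1.* Start with $J=\emptyset$. For $c=m,\dots,1$, add $\rho(c)$ to $J$ if $f_c<b_c$ and $A(c)\cap J=\emptyset$.

*Step 2.* Let $x$ be the incidence vector of $J$. Set $z_c=1$ exactly when $A(c)\cap J=\emptyset$.

**Lemma 4.2** *The vectors $f$ and $(x,z)$ are optimal for (1) and (2). Given a factorization of width $w$, the Covering Algorithm takes $O(wN)$ time.*

*Proof* Both solutions are feasible, and $z_c=1$ implies $f_c=b_c$. We claim that a column $j$ with $f_j>0$ meets $J$ at most once.

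Suppose that it contains rows $r<r'$ of $J$, added at columns $c$ and $c'$ respectively. Row $r$ has no residual capacity after column $c$, so $j\le c$. By (3), or trivially if $j=c$, we have $r'\in A(c)$. If $c'>c$, then $r'$ was already in $J$ when $c$ was examined, and $r$ would not have been added. If $c'<c$, then $r'$ has no residual capacity after column $c$, contrary to the choice of $r=\rho(c)$. This proves the claim.

Every row of $J$ is tight, so

$$u^Tx+b^Tz=\sum_cf_c\,|A(c)\cap J|+\sum_{c:\,z_c=1}f_c=\sum_cf_c .$$

Optimality follows from weak duality. For the time bound we maintain $U^Tx$. Adding a row to $J$, or computing $|A(c)\cap J|=(V^TU^Tx)_c$, then takes $O(w)$ time. □

Theorem 3.1, Lemma 2.4 and the last two lemmas give our main result.

**Theorem 4.1** *There is a randomized algorithm with the following properties. Knowing only $n$ and $m$, it chooses $O(\log^5N)$ vectors with nonnegative integer entries bounded by $O(N)$, and receives their products with $A$ or $A^T$. If $A$ is totally balanced, then with high probability, after $\tilde O(N)$ preprocessing time, it solves (1) and (2) exactly for any $u$ and $b$ in $O(N\log^3N)$ time per instance. The packing is integral whenever the data are integral.*

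Each product can be replaced by $O(\log N)$ products with $\{0,1\}$ vectors, one for each binary digit. The theorem also applies to $A^T$, so it covers the programs in which rows and columns exchange roles.

## 5 Related problems

### 5.1 Tree models and matrices given by updates

For the edge-path matrix of a rooted tree, both products take linear time, by subtree sums and by sums along paths from the root. Theorem 4.1 thus gives nearly linear bounds for the multicut and bounded multiflow problems, and for the problem of covering edges by paths, which is also discussed by Tamir (2008).

In the covering models of location theory, rows and columns correspond to nodes $p_r$ and $q_c$ of a tree with edge lengths, with radii $\alpha_r,\beta_c\ge0$. Here $a_{rc}=1$ when $d(p_r,q_c)\le\alpha_r+\beta_c$. This matrix is totally balanced (Tamir 1983; Kolen and Tamir 1990). For pairs separated by a node $v$, the condition reads $d(p_r,v)-\alpha_r\le\beta_c-d(v,q_c)$. Centroid decomposition, sorting and prefix sums therefore give both products in nearly linear time, and the same algorithm applies.

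The vectors in Theorem 4.1 are fixed in advance. So their products can be maintained, in $\tilde O(N)$ space and $\tilde O(1)$ time per change, while ones are inserted into and deleted from a matrix in arbitrary order. If the final matrix is totally balanced, (1) and (2) can be solved exactly, with high probability, after this single pass. No assumption on the intermediate $\{0,1\}$ matrices is needed.

### 5.2 Weighted distance domination in strongly chordal graphs

A graph is strongly chordal if and only if its closed neighborhood matrix is totally balanced (Farber 1983). Every power of such a graph is again strongly chordal (Lubiw 1987; Dahlhaus and Duchet 1987). The weighted distance-$d$ domination problem asks for a node set of minimum weight that is within $d$ edges of every node. It can be solved by applying the algorithm of Farber (1984) to the $d$th power. That power may have quadratically many edges even when the graph is sparse, and we can avoid forming it.

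**Theorem 5.1** *Consider a strongly chordal graph with $n$ nodes and nonnegative node weights. Suppose that its closed neighborhood matrix can be multiplied by a vector of $O(\log n)$-bit integers in time $t$. Then, for any integer $d\ge1$, the weighted distance-$d$ domination problem can be solved with high probability in $\tilde O(n+t)$ time.*

*Proof* We may assume that $d\le n$. Let $A_k$ be the matrix with a 1 for each pair of nodes at distance at most $k$. It is symmetric and totally balanced. Theorem 3.1 gives a greedy form and a short factorization of $A_1$.

We define a forest on the columns. For a column $c$, let $s$ be the first row that contains $c$ and some later column. If $s$ exists, the parent of $c$ is the next column of $s$ after $c$. By (3), the position of the last 1 in a row is nondecreasing over the rows that contain $c$. So the forest can be found by binary searches in $\tilde O(n)$ time.

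Again by (3), every row that contains $c$ and a later column contains the parent of $c$. Hence every closed neighborhood induces a subtree of the forest. A ball of radius $k+1$ is the union of the closed neighborhoods of the nodes in a ball of radius $k$. By induction, every ball induces a subtree.

For two subtrees of a forest, the number of common nodes minus the number of common edges is 1 if they meet and 0 otherwise. Let $B_k$ have one column for each edge of the forest, equal to the entrywise product of the two corresponding columns of $A_k$. Then

$$A_{k+l}=A_kA_l^T-B_kB_l^T .$$

Given factorizations of $A_k$ and $A_l$ of width $O(\log^3n)$, Lemma 2.5 applied to their transposes gives short factorizations of $B_k$ and $B_l$. Products with $A_{k+l}$ then take $\tilde O(n)$ time, so Theorem 3.1 factors $A_{k+l}$ with width $O(\log^3n)$. After $O(\log n)$ such steps we reach $A_d$. Finally we solve (2) for $A_d$ with $b=\infty$. □

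For a graph given by adjacency lists, $t$ is linear in the size of the input. For the intersection graph of $n$ directed paths in a rooted tree with $O(n)$ nodes, given by the endpoints of the paths, the same count of common nodes and edges gives $t=O(n)$. These graphs are strongly chordal, so the weighted problem takes $\tilde O(n)$ time for every $d$. Biedl and Rote (2026) solve the unweighted case with $d=1$ deterministically in $O(n)$ time.

### 5.3 Open problems

A product with a vector of $O(\log N)$-bit integers carries $O(N\log N)$ bits. By the count of Spinrad (1995), recovering $A$ therefore takes $\Omega(\log N)$ such products in the worst case. We do not know whether $O(\log N)$ products suffice with a nearly linear decoder. We also do not know whether Theorem 4.1 has a deterministic counterpart, even if the vectors may be chosen adaptively.
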